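# Lower and Upper Bounds on the Gradient Complexity of Stochastic Convex and Exp-Concave Optimization with Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many stochastic gradients are needed to minimize a $G$-Lipschitz convex function to accuracy $\varepsilon$ over a set of diameter $D$ in $\mathbb R^d$, when the gradient noise is additive and has norm at most $\sigma$. With full access to the sampled losses, $O(\sigma^2D^2/\varepsilon^2)$ samples suffice. Without noise, $\widetilde O(d)$ gradients suffice. We show that the sum of these two costs does not suffice.

Provided $\sigma D/\varepsilon$ exceeds a universal constant, and $d$ and $G$ are polynomially large, every randomized algorithm that sees one subgradient per sample needs $\Omega(d(\sigma D/\varepsilon)^{4/13}/\log d)$ calls. This holds for exp-concave and strongly convex losses, even when the noise law is known and exact function values are supplied. It gives a negative answer to a question of Marsden, O'Carroll, Sidford and Zhang.

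For additive noise of known covariance, we also give an algorithm that makes $\widetilde O(d+d\sigma D/\varepsilon+\sqrt d\,\sigma^2D^2/\varepsilon^2)$ calls. In this model, with $G=D=1$, $\sigma=d^{-1/2}$ and $\varepsilon=1/d$, earlier bounds placed the complexity between $d$ and $d^2$. Ours place it between $d^{15/13}$ and $d^{3/2}$, up to logarithms.

**Keywords:** stochastic optimization, exponentially concave losses, oracle complexity, excess risk

## 1. Introduction

Consider the stochastic program

$$\min_{w\in\mathcal W}\ \mathcal L(w)=\mathbb E[\ell(w;\xi)],\tag{1}$$

where $\mathcal W\subset\mathbb R^d$ is compact and convex and every $\ell(\cdot;\xi)$ is convex. A stochastic gradient method chooses a point, receives a subgradient of a freshly sampled loss there, and repeats. Its output $\widehat w$ is judged by the excess risk $\mathcal L(\widehat w)-\min_{\mathcal W}\mathcal L$. The *gradient complexity* is the number of such calls needed to reach excess risk $\varepsilon$. The *sample complexity* is the number of samples needed when each loss may be inspected freely.

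For the standard classes the two are close. Stochastic gradient descent is statistically optimal for Lipschitz convex losses (Nemirovski and Yudin, 1983; Agarwal et al., 2012). For exp-concave losses, Mahdavi, Zhang and Jin (2015) showed that the online Newton step of Hazan et al. (2007) has excess risk $O(d\log T/T)$ with high probability, using one gradient per sample. They paired this with an $\Omega(d/T)$ lower bound, which is phrased in oracle calls but proved by a statistical argument. Later work removed the logarithm under further assumptions (Koren and Levy, 2015; Puchkin and Zhivotovskiy, 2023).

Mahdavi et al. also observe that strong convexity can make the rate independent of $d$, and they ask whether sparsity can reduce the dependence on $d$. Both points lead to a basic question. If the statistical reason for the factor $d$ is absent, can a gradient method avoid that factor?

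The simplest test is a steep objective with small noise. Let the noise have norm at most $\sigma\ll G$, and put

$$S=\sigma^2D^2/\varepsilon^2 .$$

The statistical cost is of order $S$ in every dimension. An additive cost of order $d$ is unavoidable once $GD/\varepsilon\ge\sqrt d$, even without noise, and cutting-plane methods attain it up to a logarithm in the noiseless case (Nemirovski and Yudin, 1983). The natural guess for the gradient complexity is therefore $\widetilde O(S+d)$.

Marsden et al. (2025) proved this bound for isotropic noise. Under a variance bound alone they obtained $\widetilde O(dS+d)$, and asked whether $\widetilde O(S+d)$ is possible. Gaps between samples and oracle calls are known in other settings, such as finding stationary points (Foster et al., 2019) and full-batch methods (Amir et al., 2021). For the present problem we know of no earlier lower bound that exceeds $S+d$ by more than a logarithm.

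We prove that the guess fails by a polynomial factor. For suitable $d$ and $G$, the gradient complexity is $\widetilde\Omega(dS^{2/13})$, so the dimension multiplies a power of the statistical cost. The failure occurs under the assumptions of Mahdavi et al., with the diameter, the Lipschitz constant and the exp-concavity parameter all of constant order. We also show that the full product $dS$ can be avoided when the noise is additive with known covariance.

**Organization** Section 2 gives the model, the algorithm and the main theorems. Section 3 analyzes the algorithm. Section 4 proves the lower bound, which is the main contribution and can be read independently of Section 3. Section 5 lists open problems, and two supporting proofs are in the appendix.

## 2. The Algorithm and Main Results

Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive universal constants, and $\widetilde O,\widetilde\Omega$ hide powers of $\log(dGD/\varepsilon)$. We write $\Pi$ for the projection onto $\mathcal W$, $P_V$ for the projection onto a subspace $V$, and $w_*$ for a minimizer in (1).

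### 2.1. Definitions and Assumptions

**Definition 1** A function $f$ is *$\alpha$-exp-concave* on $\mathcal W$ if $e^{-\alpha f}$ is concave there.

We work under three assumptions.

**(I) Boundedness** The diameter of $\mathcal W$ is at most $D$.

**(II) Additive noise** The losses are $\ell(w;\xi)=\mathcal L(w)+\langle\xi,w\rangle$, with $\mathcal L$ convex, $\mathbb E\xi=0$ and $\|\xi\|\le\sigma$.

**(III) Lipschitzness** A subgradient $\nabla\mathcal L(w)$ is fixed at every $w\in\mathcal W$. It satisfies $\|\nabla\mathcal L(w)+\xi\|\le G$ almost surely, and $\sigma\le G$.

An oracle call at $w$ returns $\nabla\mathcal L(w)+\xi$ for a fresh $\xi$. Throughout, $0<\varepsilon\le GD$.

Assumption (II) is a special case of a variance bound, so a lower bound under it also applies to the usual bounded-variance oracle. For the lower bound we give the algorithm more information: each call also returns the exact values $\mathcal L(w)$ and $\ell(w;\xi)$.

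### 2.2. A Two-Level Cutting-Plane Algorithm

Translate and rescale so that $D=1$ and $\mathcal W$ lies in the unit ball. To handle points outside $\mathcal W$, we use a reduction in the style of Cutkosky and Orabona (2018). Define

$$h(w)=\nabla\mathcal L(\Pi w)+G\,\frac{w-\Pi w}{\|w-\Pi w\|},$$

where the last term is zero on $\mathcal W$. One oracle call yields $h(w)+\xi$, whose norm is at most $3G$. The obtuse-angle property of projections gives

$$\langle h(w),w-w_*\rangle\ \ge\ \langle\nabla\mathcal L(\Pi w),\Pi w-w_*\rangle\ \ge\ \mathcal L(\Pi w)-\mathcal L(w_*).\tag{2}$$

The inner routine produces an accuracy certificate in the sense of Nemirovski et al. (2010). We need a version with bounded weights and strictly negative slack, which will absorb the noise.

**Lemma 1** *Let $B\subset\mathbb R^d$ be compact and convex with diameter at most $2$, and let $N=\lceil112\,d\log(1000G/\varepsilon)\rceil$. There is a procedure that chooses $w_t\in B$ and then receives an arbitrary $g_t$ with $\|g_t\|\le3G$, for $t=1,\dots,N$, and finally returns weights $p_t\in[0,1/\varepsilon]$ such that*

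$$\sum_{t=1}^Np_t\big(\langle g_t,w_t-u\rangle-\varepsilon\big)\le-\frac N{100}\qquad\text{for all }u\in B.$$

**Proof** See Appendix A.1. ■

Let $\Sigma$ be the covariance of $\xi$. Set

$$\Lambda=\log(4dG/\varepsilon),\qquad q=\big\lceil\min\{\sqrt S,\sqrt d\}\big\rceil,\qquad r=q^{-1/2},\qquad\varrho^2=\frac1{20q\Lambda},$$

$$J=\lceil100q\Lambda\rceil,\qquad n=\lceil1600^2S/q^2\rceil,\qquad M=\lceil CS\Lambda\rceil.$$

Let $P$ project onto the orthogonal complement of the top $q-1$ eigenvectors of $\Sigma$. Then $\|P\Sigma P\|\le\sigma^2/q$.

---

**Algorithm 1** Two-Level Cutting Plane

Let $\nu=\mathcal N(0,\varrho^2I)$ and $\mathcal C_1=\mathbb R^d$. For $j=1,\dots,J$:

1. Let $z_j$ be the mean of $\nu$ conditioned on $\mathcal C_j$, and let $B_j=\{z_j+Pv:\|v\|\le r\}$.
2. Run Lemma 1 on $B_j$, with $g_t$ the average of $n$ observations of $h(w_t)$. Put $\lambda_t=p_t/\sum_sp_s$.
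3. For each $\lambda_t>0$, let $\widetilde h_t$ be the average of $\lceil M\lambda_t\rceil$ new observations of $h(w_t)$. Put $\widehat\phi_j(u)=\sum_t\lambda_t\langle\widetilde h_t,w_t-u\rangle$.
4. If $\max_{B_j}\widehat\phi_j>7\varepsilon$, discard this trial and go back to step 2.
5. Put $\bar w_j=\sum_t\lambda_t\Pi w_t$ and $\mathcal C_{j+1}=\{u\in\mathcal C_j:\widehat\phi_j(u)\ge\widehat\phi_j(z_j)\}$.

Return $\widehat w=\sum_j\omega_j\bar w_j$, where the probability vector $\omega$ minimizes $\max_{u\in\mathcal W}\sum_j\omega_j\widehat\phi_j(u)$. If $40J$ trials are used before the loop ends, stop and return any point of $\mathcal W$.

---

We now state the results in the original scale.

**Theorem 1** *Assume (I)–(III), and suppose that the covariance of $\xi$ is known. With probability at least $0.9$, Algorithm 1 has excess risk at most $10\varepsilon$. Its number of oracle calls is*

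$$O\Big(\big(d+d\sqrt S+\sqrt d\,S\big)\log^2\frac{4dGD}{\varepsilon}\Big).$$

**Theorem 2** *There are universal constants $c,C>0$ with the following property. Let $\mathcal W\subset\mathbb R^d$, $d\ge2$, be the centered ball of diameter $D$, let $0<\sigma\le G$, and suppose that*

$$k:=\left\lfloor c\min\left\{\Big(\frac{\sigma D}{\varepsilon}\Big)^{4/13},\ \Big(\frac{GD}{\varepsilon\sqrt d}\Big)^{2/3},\ \Big(\frac d{\log d}\Big)^{2/5}\right\}\right\rfloor\ge16 .$$

*For every randomized algorithm making $T\le dk/(64\log d)$ oracle calls, there is an instance satisfying (I)–(III) on which its excess risk exceeds $\varepsilon$ with probability at least $0.9$.*

*Every loss in this instance is $\mu$-strongly convex and $\alpha$-exp-concave, where*

$$\mu=4\varepsilon/D^2,\qquad 1/\alpha\le C\,(GD+\sigma^2/\mu).$$

*The conclusion holds even if the algorithm knows the law of $\xi$ and receives exact function values.*

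For comparison, the two costs do add when samples can be reused.

**Proposition 1** *Assume (I)–(III). If each sampled loss may be queried at two points, then $O(S+d\log(2GD/\varepsilon))$ gradients give excess risk at most $2\varepsilon$ with probability at least $0.9$. If $\mathcal L$ is $\mu$-strongly convex, empirical risk minimization on $T$ samples has expected excess risk at most $\sigma^2/(2\mu T)$.*

**Proof** See Appendix A.2. ■

To see the size of the gap, take $G=D=1$, $\sigma=d^{-1/2}$ and $\varepsilon=1/d$, with $d$ large. Then $S=d$. The losses in Theorem 2 are $\Omega(1)$-exp-concave, and empirical risk minimization has the dimension-free rate $1/(8T)$ on them. The costs of reaching excess risk $O(\varepsilon)$ are as follows.

| Access to each sampled loss | Cost |
|---|---|
| Unrestricted | $O(d)$ samples |
| Two gradients | $O(d\log d)$ calls |
| One gradient, any algorithm (Theorem 2) | $\Omega(d^{15/13}/\log d)$ calls |
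| One gradient, Algorithm 1 (Theorem 1) | $O(d^{3/2}\log^2d)$ calls |
| One gradient, standard guarantees for stochastic gradient descent, the online Newton step, or cutting planes under a variance bound | $\widetilde O(d^2)$ calls |

All parameters here are polynomial in $d$, so no bound of the form $\widetilde O(S+d)$ can hold. Section 4.3 gives the same conclusion for unconstrained Lipschitz problems with a minimizer of bounded norm.

## 3. Gradient Complexity of the Two-Level Algorithm

We prove Theorem 1 in the normalization $D=1$. We use two facts about a log-concave real variable $Y$ with mean $0$ and standard deviation $s>0$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5):

$$\Pr[Y\ge0]\ge1/e,\qquad\text{and the density of $Y$ is at most }1/s.\tag{3}$$

The first fact gives $\nu(\mathcal C_j)\ge e^{-J}$. For a unit vector $v$ and $a>0$, Jensen's inequality then gives $e^{a\langle v,z_j\rangle}\le e^{J+a^2\varrho^2/2}$. Hence $\|z_j\|\le\varrho\sqrt{2J}<4$, and every point of $B_j$ has norm at most $5$.

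For any trial, let

$$\phi(u)=\sum_t\lambda_t\langle h(w_t),w_t-u\rangle$$

be the noiseless version of $\widehat\phi$. Call the trial *accurate* if $|\widehat\phi(u)-\phi(u)|\le\varepsilon(1+\|u\|)$ for all $u$.

**Lemma 2** *Conditionally on the past, each trial is accurate with probability at least $1-1/(1000J)$, and passes step 4 with probability at least $1/2$.*

**Proof** Condition first on the outcome of step 2. The difference $\nabla\widehat\phi-\nabla\phi$ is a sum of independent centered vectors. The squares of their norm bounds add up to at most

$$\sigma^2\sum_{t:\lambda_t>0}\frac{\lambda_t^2}{\lceil M\lambda_t\rceil}\le\frac{\sigma^2}M.$$

For $\widehat\phi(0)-\phi(0)$ the corresponding sum is at most $25\sigma^2/M$.

Independent centered vectors with $\|X_i\|\le b_i$ satisfy $\Pr[\|\sum X_i\|\ge a]\le2\exp(-a^2/(2\sum b_i^2))$ (Pinelis, 1994). So the trial is inaccurate with probability at most $4e^{-M/(50S)}$. This is at most $1/(1000J)$ when the constant in $M$ is large enough.

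Next write $g_t=h(w_t)+e_t$ in step 2, and put

$$Z=\sum_t|\langle e_t,w_t-z_j\rangle|+\max_{u\in B_j}\sum_t|\langle e_t,u-z_j\rangle|.$$

The $e_t$ are i.i.d., and $e_t$ is independent of $w_t$. For each fixed $u\in B_j$,

$$\mathbb E|\langle e_t,u-z_j\rangle|\le\frac{r\sigma}{\sqrt{qn}}=\frac{\sigma}{q\sqrt n}.$$

Apply symmetrization and the contraction inequality to the maximum in $Z$. Since $N\ge q$, this gives

$$\mathbb EZ\le\frac{2N\sigma}{q\sqrt n}+2r\sigma\sqrt{\frac Nn}\le\frac{4N\sigma}{q\sqrt n}\le\frac{N\varepsilon}{400}.$$

Thus $Z\le N\varepsilon/100$ with probability at least $3/4$. On this event, Lemma 1 and $p_t\le1/\varepsilon$ imply

$$\sum_tp_t\big(\langle h(w_t),w_t-u\rangle-\varepsilon\big)\le-\frac N{100}+\frac Z\varepsilon\le0\qquad\text{for all }u\in B_j.$$

That is, $\phi\le\varepsilon$ on $B_j$. If the trial is also accurate, then $\widehat\phi\le7\varepsilon$ on $B_j$. ■

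**Lemma 3** *If all $J$ rounds are completed, then $\min_j\widehat\phi_j(u)<8\varepsilon$ for every $u\in\mathcal W$.*

**Proof** Suppose that some $u\in\mathcal W$ has $\widehat\phi_j(u)\ge8\varepsilon$ for all $j$. Step 4 gives $\widehat\phi_j(z_j)+r\|P\nabla\widehat\phi_j\|\le7\varepsilon$, so

$$\widehat\phi_j(u)-\widehat\phi_j(z_j)\ge\varepsilon+r\|P\nabla\widehat\phi_j\|.\tag{4}$$

In particular no $\widehat\phi_j$ is constant. By (3),

$$\nu(\mathcal C_{J+1})\le(1-1/e)^J\le e^{-45q\Lambda}.\tag{5}$$

Let $\eta=\varepsilon/(3G)$ and $\nu'=\mathcal N\big(u,\varrho^2(P+\eta^2(I-P))\big)$. Under $\nu'$, the standard deviation of $\widehat\phi_j$ is at most $\varrho(\|P\nabla\widehat\phi_j\|+\varepsilon)$. This is at most $\varrho/r$ times the right side of (4). A Gaussian tail bound gives

$$\nu'(\mathcal C_{J+1})\ge1-Je^{-10\Lambda}\ge1/2.$$

Moreover,

$$\mathrm{KL}(\nu'\|\nu)\le\frac1{2\varrho^2}+q\log\frac1\eta\le11q\Lambda.$$

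The data-processing inequality now yields $\frac12\log(1/\nu(\mathcal C_{J+1}))\le11q\Lambda+\log2$. This contradicts (5). ■

### 3.1. Proof of Theorem 1

By Lemma 2, completing the loop takes at most $2J$ trials in expectation. The algorithm therefore stops early with probability at most $0.05$. Some trial is inaccurate with probability at most $0.04$.

Outside these events, Lemma 3 and the minimax theorem give $\sum_j\omega_j\widehat\phi_j\le8\varepsilon$ on $\mathcal W$. By (2) and convexity,

$$\mathcal L(\widehat w)-\mathcal L(w_*)\le\sum_j\omega_j\phi_j(w_*)\le10\varepsilon.$$

The number of calls is at most

$$40J(Nn+M+N)=O\big(\Lambda^2(qd+dS/q+qS)\big).$$

Substituting the value of $q$ completes the proof. ■

## 4. A Lower Bound on the Gradient Complexity of Stochastic Exp-Concave Optimization

We split the variables as $(x,y)$. A chain of $k$ secrets is hidden in the short vector $x$. The chain is visible only near the graph $y=\gamma Ax$ of an unknown linear map.

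Without noise, one subgradient reveals a whole row of $A$, so the graph is learned once, at cost $O(d)$. With noise, a call accurately reveals only the product of one row with the current $x$. Each secret forces $x$ into a new direction, and the algorithm must then find $y$ again, at amortized cost $\widetilde\Omega(d)$.

The chain is adapted from Nemirovski (1994), and the functions $N_j$ below are a blockwise form of the wall of Bubeck et al. (2019). Taking the maximum of a chain and a random linear barrier comes from the memory lower bound of Marsden et al. (2022). Noise has been used to slow progress along a chain in nonconvex optimization (Arjevani et al., 2023). Here it has a different role: it prevents an algorithm with unlimited memory from reusing the barrier.

Let $k\ge16$, and set

$$\tau^2=\frac1{32k^{3/2}},\qquad\theta=2\tau\sqrt k,\qquad b=\lceil320k^{3/2}\log d\rceil,\qquad\gamma=130k,\qquad s^2=\frac{k\gamma^2}{\log d}.$$

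Put $K=kb$ and $m=d-K$, and assume $K\le d/2$. These choices give

$$\theta\tau=\frac1{16k},\qquad\tau\le\theta\le\frac13,\qquad e^{-b\tau^2/2}\le d^{-5},\qquad16k^2\le d.\tag{6}$$

Write $x=(x_1,\dots,x_k)\in(\mathbb R^b)^k$ and $y\in\mathbb R^m$. Draw $v_1,\dots,v_k$ independently and uniformly from $\{\pm b^{-1/2}\}^b$. Independently, draw $A\in\mathbb R^{m\times K}$ with i.i.d. standard Gaussian entries and rows $a_i$. Define

$$N_j(z)=\max\{\langle p,z\rangle:\|p\|\le1,\ |\langle p,v_j\rangle|\le\tau\},\qquad\rho(x)=\tau+\max_jN_j(x_j).$$

These functions are convex and $1$-Lipschitz. Directly from the definition,

$$N_j(v_j)=\tau,\qquad N_j(z)\ge\tau\|z\|,\qquad N_j(z)\ge\|z-\langle v_j,z\rangle v_j\|,\tag{7}$$

$$N_j(z)=\|z\|\quad\text{whenever }|\langle v_j,z\rangle|\le\tau\|z\|.\tag{8}$$

Let $f(x,y)$ be the maximum of the following convex *pieces*:

$$R_{i,\pm}(x,y)=\pm\big(y_i-\gamma\langle a_i,x\rangle\big)-\tfrac12\qquad(1\le i\le m),$$

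$$H_j(x)=-\langle v_j,x_j\rangle+4\theta(k-j+1)\rho(x)\qquad(1\le j\le k).$$

Clearly $f\ge-1/2$. Equality holds at $x^*=(v_1,\dots,v_k)$ and $y^*=\gamma Ax^*$, because $\rho(x^*)=2\tau$ and $8k\theta\tau=1/2$.

Order the pieces with the rows first, followed by $H_1,\dots,H_k$. The *label* of a query is the first piece that attains the maximum. For a subgradient of $\rho$, use the first maximizing block and the maximizer $p$ of least norm in the definition of $N_j$. This fixes a subgradient for every piece. Under the condition in (8), the chosen $p$ is $z/\|z\|$, or $0$ if $z=0$, so it does not depend on $v_j$.

At a query $(x,y)$, the oracle draws $\zeta\sim\mathcal N(0,s^2I_K)$. It returns the value $f(x,y)$, the subgradient of the label plus $(\zeta,0)$, and the number $\langle\zeta,x\rangle$.

**Theorem 3** *Let $k\ge16$ and $K\le d/2$. Suppose an algorithm makes $T\le dk/(64\log d)$ queries anywhere in $\mathbb R^d$ and outputs $(\widehat x,\widehat y)$. Then*

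$$\Pr[f(\widehat x,\widehat y)\le0]\le4/d^2,$$

*where the probability is over the instance, the noise and the algorithm.*

By conditioning on its coins, we may assume that the algorithm is deterministic. We regard its output as query number $T+1$.

### 4.1. Every Secret Forces a New Direction

For $0\le j<k$, define *run $j$* by deleting the pieces $H_{j+1},\dots,H_k$ and replacing $N_i$ by the Euclidean norm for $i>j$. The matrix $A$ and the noise sequence are the same as in the true run. The queries of run $j$ are independent of $v_{j+1},\dots,v_k$.

Let $\mathcal E$ be the event that both of the following hold.

- **(E1)** For all $0\le j<i\le k$, every query of run $j$ satisfies $|\langle v_i,x_i\rangle|\le\tau\|x_i\|$.
- **(E2)** For all $1\le j\le k$, if $V$ is spanned by the $j$th blocks of at most $k$ of the first $T$ queries of run $j-1$, then $\|P_Vv_j\|\le\theta$.

**Lemma 4** *We have $\Pr[\mathcal E]\ge1-3/d^2$.*

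**Proof** By Hoeffding's inequality and (6), (E1) fails with probability at most $2k^2(T+1)d^{-5}\le2d^{-2}$.

For (E2), fix a subspace $V$ of dimension at most $k$ that is independent of $v_j$. Its unit sphere has a $1/2$-net of size at most $5^k$. If $\|P_Vv_j\|>\theta$, then some net point has inner product above $\theta/2$ with $v_j$. This has probability at most $5^ke^{-b\theta^2/8}\le5^kd^{-5k}$.

A union bound over $j$ and over $k$-tuples of times gives $k(5Td^{-5})^k\le d^{-2}$. ■

Let $t_j$ be the first time $t\le T$ at which the true label is $H_i$ for some $i\ge j$. Set $t_j=\infty$ if there is no such time.

**Lemma 5** *On $\mathcal E$, for $0\le j<k$, the true run and run $j$ make the same queries through time $\min\{t_{j+1},T+1\}$. If $t_{j+1}\le T$, the label at that time is $H_{j+1}$.*

**Proof** Consider a query of run $j$. By (E1) and (8), the value and the chosen subgradient of $\rho$ there are the same for both oracles. For $i>j$ we also have $|\langle v_i,x_i\rangle|\le\tau\rho(x)$. Hence, for $i>j+1$,

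$$H_{j+1}(x)-H_i(x)\ge(4\theta-2\tau)\rho(x)>0.$$

So the true label is a row or one of $H_1,\dots,H_{j+1}$. Unless it is $H_{j+1}$, the two oracles give the same answer. Induction on time finishes the proof. ■

If $\mathcal E$ holds and $t_k=\infty$, then the output is that of run $k-1$, and

$$f(\widehat x,\widehat y)\ge H_k(\widehat x)\ge(4\theta-\tau)\rho(\widehat x)>0.\tag{9}$$

It remains to show that $\mathcal E\cap\{t_k\le T\}$ is unlikely. On this event $t_1<\dots<t_k$. Let $(x^j,y^j)$ be the query at time $t_j$, and define

$$u_j=\frac{x^j}{\theta\rho(x^j)},\qquad\beta_{ij}=\frac{y^j_i}{\gamma\theta\rho(x^j)}\qquad(2\le j\le k,\ 1\le i\le m).$$

**Lemma 6** *On $\mathcal E\cap\{t_k\le T\}$, the following hold for $2\le j\le k$:*

*(a) $\|u_j\|\le16k^{3/2}$;*

*(b) $\operatorname{dist}(u_j,\operatorname{span}(u_2,\dots,u_{j-1}))\ge1$;*

*(c) $|\langle a_i,u_j\rangle-\beta_{ij}|\le1/10$ for every $i\le m$.*

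**Proof** (a) By (7), $\|x\|\le\sqrt k\,\rho(x)/\tau$ for every $x$. Now use $\theta\tau=1/(16k)$.

(b) Write $\rho=\rho(x^j)$, $z=x^j_{j-1}$ and $v=v_{j-1}$. Since $x^j$ is a query of run $j-1$, we have $|\langle v_j,x^j_j\rangle|\le\tau\rho$. The inequality $H_j(x^j)\ge H_{j-1}(x^j)$ then gives

$$\langle v,z\rangle\ge(4\theta-\tau)\rho\ge3\theta\rho.$$

Let $V$ be the span of the $(j-1)$th blocks of $x^1,\dots,x^{j-1}$. By Lemma 5 these are queries of run $j-2$, so (E2) gives $\|P_Vv\|\le\theta$. By (7), $\|z\|\le\rho+\langle v,z\rangle$. Therefore

$$\operatorname{dist}(z,V)\ \ge\ \langle v,z\rangle-\theta\|z\|\ \ge\ (1-\theta)\langle v,z\rangle-\theta\rho\ \ge\ \theta\rho.$$

The distance from $x^j$ to $\operatorname{span}(x^1,\dots,x^{j-1})$ is at least as large. Divide by $\theta\rho$.

(c) The label at time $t_j$ is $H_j$, so

$$|y^j_i-\gamma\langle a_i,x^j\rangle|\le H_j(x^j)+\tfrac12\le5k\theta\rho+8k\theta\tau\le13k\theta\rho.$$

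Divide by $\gamma\theta\rho=130k\theta\rho$. ■

### 4.2. Proof of Theorem 3

By Lemma 6, a successful algorithm has predicted every row of $A$ in $k-1$ well-separated directions. The next lemma shows that this is unlikely for a row that has been observed only a few times.

**Lemma 7** *Let $u_2,\dots,u_k$ be fixed vectors satisfying (a) and (b). Let $X\subset\mathbb R^K$ be a subspace of dimension $n\le k/(16\log d)$. Let $a$ be Gaussian, with any mean and with covariance at least $\frac12P_{X^\perp}$. Then, for all numbers $\beta_j$,*

$$\Pr\big[\,|\langle a,u_j\rangle-\beta_j|\le1/10\ \text{ for }j=2,\dots,k\,\big]\le e^{-3k/4}.$$

**Proof** Let $U$ be the matrix with columns $u_j$, and write $\varsigma_l(\cdot)$ for singular values in decreasing order. By (b), $\prod_l\varsigma_l(U)\ge1$. By (a) and (6), $\varsigma_1(U)\le16k^2\le d$.

The matrices $U$ and $P_{X^\perp}U$ differ by a matrix of rank at most $n$, so $\varsigma_l(P_{X^\perp}U)\ge\varsigma_{l+n}(U)$. With $r=k-1-n\ge7k/8$, it follows that

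$$\prod_{l=1}^r\varsigma_l(P_{X^\perp}U)\ge d^{-n}.$$

Project $U^\top a$ onto the top $r$ right singular vectors of $P_{X^\perp}U$. The projection has density at most $\pi^{-r/2}d^n$. On the event in question, it lies in a fixed ball of radius $\sqrt k/10$. That ball has volume at most $(2\pi ek/(100r))^{r/2}$. The probability is therefore at most

$$\Big(\frac{2ek}{100r}\Big)^{r/2}d^n\le e^{-r+k/16}\le e^{-3k/4}.\qquad\blacksquare$$

In the true run the posterior law of $A$ is not Gaussian, because a label reveals that all other pieces are no larger. We avoid this dependence by fixing the labels in advance.

Condition on $v_1,\dots,v_k$, and fix a sequence $\mathbf l=(l_1,\dots,l_T)$ of pieces. In the *prescribed run*, the oracle answers query $t$ as if $f$ were the single piece $l_t$. If the true labels are $\mathbf l$, then the true run and the prescribed run coincide. We need only consider sequences in which $H_1,\dots,H_k$ all occur and make their first appearances in this order.

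In the prescribed run, a chain label gives no information about $A$. A label $R_{i,\pm}$ at $(x,y)$ gives the exact number $\langle a_i,x\rangle$, together with an observation of $a_i$ with independent noise $\mathcal N(0,s^2\gamma^{-2}I)$. The remaining output $\langle\zeta,x\rangle$ is a function of these two.

Let $n_i$ be the number of times that row $i$ occurs in $\mathbf l$, and let $X_i$ be the span of the $x$-parts of the corresponding queries. Each query is a function of the earlier answers. Successive Gaussian conditioning therefore shows that, given the whole transcript, the rows are independent Gaussian vectors with

$$\operatorname{Cov}(a_i\mid\text{transcript})=\frac{P_{X_i^\perp}}{1+n_i\gamma^2/s^2}.\tag{10}$$

Since $\sum_in_i\le T$ and $m\ge d/2$, at least $m/2$ rows satisfy

$$n_i\le\frac{2T}m\le\frac k{16\log d}.$$

For these rows, (10) is at least $\frac12P_{X_i^\perp}$.

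The times $t_j$ are determined by $\mathbf l$. The vectors $u_j$, the numbers $\beta_{ij}$, and the truth of (a) and (b) are determined by the transcript. By Lemma 7 and the independence of the rows, (a), (b) and (c) hold together in the prescribed run with probability at most $e^{-3mk/8}$.

The number of label sequences is at most $(2m+k)^T\le d^{2T}\le e^{mk/16}$. Lemma 6 and a union bound give

$$\Pr[\mathcal E\cap\{t_k\le T\}]\le e^{-5mk/16}\le d^{-2}.$$

Together with Lemma 4 and (9), this proves Theorem 3. ■

### 4.3. Proof of Theorem 2

Rescale so that $\mathcal W$ is the unit ball. Then $D=2$ and $\mu=\varepsilon$. If $c$ is small enough, the third term in the definition of $k$ ensures $K\le d/2$.

**Scaling.** Call $(v,A)$ *regular* if $\|y^*\|\le2\gamma\sqrt{kd}$ and $\max_i\|a_i\|\le2\sqrt d$. The coordinates of $y^*$ are independent $\mathcal N(0,\gamma^2k)$ variables. By Gaussian concentration, regularity fails with probability at most $(m+1)e^{-d/2}$.

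For $w=(x',y')$, define

$$F(w)=4\varepsilon\Big(f\big(2\sqrt k\,x',\ 4\gamma\sqrt{kd}\,y'\big)+\tfrac12\Big).$$

For a regular instance, $F$ is nonnegative and vanishes at a point of $\mathcal W$. Its chosen subgradients have norm at most

$$G_0=24\varepsilon\gamma\sqrt{kd}=O(\varepsilon k^{3/2}\sqrt d).$$

In particular $F\le2G_0$ on $\mathcal W$. The oracle for $f$ becomes an oracle for $F$ whose noise is $\xi_0\sim\mathcal N(0,s_0^2I_K)$ on the first $K$ coordinates, where $s_0=8\varepsilon s\sqrt k$. Put

$$\sigma_0=4s_0\sqrt K=O(\varepsilon k^{13/4}).$$

For small $c$, the first two terms in the definition of $k$ give $\sigma_0\le\sigma/4$, $\varepsilon\le\sigma/4$ and $G_0\le G/4$.

At this point Theorem 3 already gives the lower bound for unconstrained minimization of a Lipschitz convex function, with a minimizer in the unit ball and noise variance at most $\sigma^2$. It remains to make the noise bounded and the losses exp-concave.

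**The losses.** Let $\psi(t)=t+t^2/(4G_0)$, and set

$$\ell(w;\xi)=\psi(F(w))+\frac\varepsilon2\|w\|^2+\langle\xi,w\rangle.$$

Here $\xi$ is $\mathcal N(0,4s_0^2I_K)$ on the first $K$ coordinates, conditioned on $\|\xi\|\le\sigma_0$. This law is centered and does not depend on the instance.

On $[0,2G_0]$ we have $1\le\psi'\le2$. So the losses are $\varepsilon$-strongly convex, and their subgradients have norm at most $2G_0+\varepsilon+\sigma_0\le G$.

We also have $\psi''\ge(\psi')^2/(8G_0)$ on this interval. Thus $e^{-\psi/(8G_0)}$ is concave and decreasing, and $\psi\circ F$ is $1/(8G_0)$-exp-concave. The remaining quadratic has Hessian $\varepsilon I$ and gradient norm at most $\sigma$, so it is $(\varepsilon/\sigma^2)$-exp-concave.

A weighted geometric mean of positive concave functions is concave. Reciprocals of exp-concavity parameters therefore add, and $\ell$ is $\alpha$-exp-concave with

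$$1/\alpha=8G_0+\sigma^2/\varepsilon.$$

**Simulation.** First ignore the conditioning on $\|\xi\|\le\sigma_0$. A call to the oracle for $F$ gives $F(w)$, $\nabla F(w)+\xi_0$ and $\langle\xi_0,w\rangle$. Put $\kappa=\psi'(F(w))\in[1,2]$, and draw an independent copy $\xi_1$ of $\xi_0$. Then

$$\xi=\kappa\xi_0+\sqrt{4-\kappa^2}\,\xi_1$$

has law $\mathcal N(0,4s_0^2I_K)$ and is independent of the past. From the available quantities we can compute $\mathcal L(w)$, $\ell(w;\xi)$ and

$$\nabla\mathcal L(w)+\xi=\kappa\big(\nabla F(w)+\xi_0\big)+\varepsilon w+\sqrt{4-\kappa^2}\,\xi_1.$$

On an irregular instance, the simulation stops with an arbitrary output if it meets $\kappa>2$. Restoring the conditioning changes the law of the transcript by at most $Te^{-K/2}$ in total variation.

**Conclusion.** For a regular instance, $\min_{\mathcal W}\mathcal L\le\varepsilon/2$ and $\mathcal L\ge F$. Excess risk at most $\varepsilon$ thus implies $F(\widehat w)\le3\varepsilon/2$, which means that $f<0$ at the corresponding point.

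By Theorem 3, the success probability averaged over regular instances is at most

$$\frac{4d^{-2}+Te^{-K/2}}{1-(m+1)e^{-d/2}}<0.1.$$

Some regular instance therefore has success probability below $0.1$. ■

## 5. Conclusions and Future Work

For nonsmooth convex losses, the gradient complexity can exceed the sum of the sample complexity and the noiseless oracle complexity by a polynomial factor. This remains true for exp-concave, strongly convex losses with bounded additive noise. Statistical lower bounds, even when combined with deterministic ones, therefore do not determine the cost of learning from one gradient per sample. With additive noise, a second gradient of the same sample removes the gap.

Our two bounds do not match. When $S=d$ and $G$ is a large enough polynomial, the correct exponent of $d$ lies in $[15/13,\,3/2]$, and determining it is the main open problem.

Theorem 1 counts only oracle calls, and it uses a fixed, known noise covariance. We do not know whether the product $dS$ can be improved when the covariance varies with the query. It is also open whether two gradients per sample restore the additive bound for general losses of small gradient variance.

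## Appendix A. Omitted Proofs for the Upper Bounds

### A.1. Proof of Lemma 1

Start with $\Psi_0=0$. In round $t$, consider the probability measure on $B$ whose density relative to the uniform measure is proportional to $e^{-\Psi_{t-1}}$. Let $w_t$ be its mean. After receiving $g_t$, let $s_t$ be the standard deviation of $Y=\langle g_t,u-w_t\rangle$ under this measure, and set

$$\Psi_t(u)=\Psi_{t-1}(u)+\frac{(\langle g_t,u-w_t\rangle+\varepsilon)_+}{s_t+\varepsilon}.$$

Every $\Psi_t$ is convex, so all these measures are log-concave.

By (3), $\Pr[Y\ge s_t/9]\ge1/e-1/9>1/4$. The bound is trivial if $s_t=0$. On this event the increment of $\Psi$ is at least $1/9$. Since $(1-e^{-1/9})/4>1/40$, we obtain

$$\mathbb E_{u\sim\mathrm{Unif}(B)}\,e^{-\Psi_N(u)}\le e^{-N/40}.$$

Fix $u\in B$ and put $\delta=\varepsilon/(1000G)$. The set $u+\delta(B-u)$ has uniform measure at least $\delta^d$. The function $\Psi_N$ is $(3GN/\varepsilon)$-Lipschitz, so it is at most $\Psi_N(u)+0.006N$ on that set. Hence

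$$\Psi_N(u)\ge0.019N-d\log(1/\delta)\ge N/100.$$

Finally,

$$\Psi_N(u)=\max_{c\in[0,1]^N}\sum_tc_t\,\frac{\langle g_t,u-w_t\rangle+\varepsilon}{s_t+\varepsilon}.$$

By the minimax theorem, a single $c\in[0,1]^N$ makes this sum at least $N/100$ for all $u\in B$. Take $p_t=c_t/(s_t+\varepsilon)$. ■

### A.2. Proof of Proposition 1

Normalize $D=1$ and fix $w_0\in\mathcal W$. Averaging $\lceil10S\rceil$ calls at $w_0$ gives $\nabla\mathcal L(w_0)+e$, where $\|e\|\le\sigma$. By Chebyshev's inequality, $\|e\|\le\varepsilon$ with probability at least $0.9$.

Querying one sampled loss at both $w$ and $w_0$ gives $\nabla\mathcal L(w)-\nabla\mathcal L(w_0)$ exactly. We can therefore apply Lemma 1 to $B=\mathcal W$ with $g_t=\nabla\mathcal L(w_t)+e$. By convexity, the $p$-weighted average of the $w_t$ has excess risk at most $\varepsilon+\|e\|$.

For the second claim, let $\bar\xi$ be the mean of the $T$ noise vectors. The empirical objective $\mathcal L+\langle\bar\xi,\cdot\rangle$ is $\mu$-strongly convex, so its minimizer $\widehat w$ satisfies

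$$\mathcal L(\widehat w)-\mathcal L(w_*)\le\langle\bar\xi,w_*-\widehat w\rangle-\frac\mu2\|w_*-\widehat w\|^2\le\frac{\|\bar\xi\|^2}{2\mu}.$$

Taking expectations gives $\sigma^2/(2\mu T)$. ■
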